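# Masked Diffusion Samples Spectrally Independent Distributions in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model returns the conditional marginals of the masked coordinates given the revealed ones. With polynomially many such queries per round, any distribution on $[q]^n$ can be sampled in $\widetilde O(\sqrt n)$ rounds, and some distributions need polynomially many rounds. We prove that **polylogarithmically many rounds suffice for every spectrally independent distribution whose conditional marginals are bounded below**. The sampler needs no Hamiltonian, no graph and no oracle for tilted distributions. It runs a Picard iteration on the times at which tokens are revealed, arranged so that every iterate stays ahead of its predecessors. Independent pilot runs first remove the few coordinates that interact strongly. Their analysis combines an information-theoretic planting argument with the Park–Pham theorem.

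## 1 Introduction

Masked diffusion and any-order autoregressive models [1, 2, 3] generate discrete data by revealing tokens according to predicted conditional marginals. Revealing one token per call is exact but takes $n$ sequential calls. Revealing many tokens independently is faster, but it ignores their dependence.

How far this process can be parallelized is the counting-to-sampling problem studied by Anari, Gao and Rubinstein [4]. They gave an $\widetilde O(n^{2/3})$-round sampler for arbitrary distributions and an $\widetilde\Omega(n^{1/3})$ lower bound. Autospeculation [5] improved the upper bound to $\widetilde O(\sqrt n)$. Recent work exploits Markov or forest structure [6, 7], or applies Picard iteration to $\tau$-leaping [8].

With Gaussian noise in place of masking, a Lipschitz denoiser already permits polylogarithmic depth through Picard iteration [9, 10]. The same route samples discrete distributions whose covariance is bounded under all exponential tilts [11, 12]. It requires an oracle for those tilts, which a masked model does not provide.

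The corresponding condition for masking is *spectral independence* [13], which bounds the covariance after any set of coordinates is revealed. Together with a lower bound on marginals, it is a standard hypothesis for fast sequential sampling [14]. Existing parallel results either bound the matrix of *absolute* influences [15] or treat explicit Ising and $p$-spin models [16, 17, 18]. To our knowledge, the best published bound for sampling spectrally independent distributions from their marginals is the general $\widetilde O(\sqrt n)$, even when the marginals are bounded below.

In this work we reduce this bound to a polylogarithm.

| Work | Oracle | Assumption | Rounds |
|---|---|---|---|
| [4] | conditional marginals | none | $\widetilde O(n^{2/3})$ |
| [5] | conditional marginals | none | $\widetilde O(n^{1/2})$ |
| [15] | single-site conditionals | optimal mixing, bounded Dobrushin matrix | $\mathrm{polylog}(n)$ |
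| [11, 12] | all exponential tilts | bounded covariance under tilts | $\mathrm{polylog}(n)$ |
| **Theorem 3.3** | **conditional marginals** | **spectral independence, marginals bounded below** | $\mathrm{polylog}(n)$ |

*Table 1: Round complexity with polynomially many queries.*

### 1.1 Contributions

- We give a monotone Picard iteration for unmasking processes. It contracts under an operator-norm bound on signed influences, although the absolute influences may sum to order $\sqrt n$.
- We show that, on a sparse random set of sites, each conditional marginal is approximated by a shallow decision tree, with inverse-polynomial failure probability.
- We combine the two into a sampler with total variation error $\varepsilon$ that uses $\mathrm{polylog}(n/\varepsilon)$ rounds and $\mathrm{poly}(n/\varepsilon)$ queries.

## 2 Preliminaries

### 2.1 Masked Diffusion Models

Let $\mu$ be a distribution on $[q]^n$, with $n,q\ge2$. A *pinning* $x$ assigns labels to a set $\operatorname{dom}x$ of sites. Write $p_i(x)\in\mathbb R^q$ for the law of site $i$ under $\mu(\cdot\mid x)$. This is a point mass when $i$ is pinned. One query returns $p(x)=(p_i(x))_i$.

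An *unmasking process* on $B\subseteq[n]$ is an increasing path of pinnings $x(s)$, $s\in[0,1]$, that starts empty. It has two ingredients:

- A *schedule* gives each unpinned site of $B$ a rate of being hit, as a function of the past.
- A *label rule* $g$ pins a site $i$ hit at time $s$ to a label drawn from $g_i(x(s-))$.

For a fixed schedule, denote the law of the process by $\mathbb P^g$.

Under $\mathbb P^p$, the process adaptively reveals the coordinates of a hidden sample $Y\sim\mu$. It is therefore exact for every schedule: completing $x(1)$ from $\mu(\cdot\mid x(1))$ gives a sample of $\mu$.

When all rates are at most $2\lambda$, we realize this process by thinning. Each site has a *clock*, independent of $Y$ and of the other clocks. The clock is a Poisson process of rate $2\lambda$ with uniform marks in $[0,1]$. A ring is a hit if its mark is at most the current rate divided by $2\lambda$.

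### 2.2 Parallel Sampling

Picard iteration fixes the randomness of a sampler, guesses a whole trajectory, queries along the guess in parallel, and recomputes the trajectory. We use the scheme of [10, 12], in which the iteration runs on short blocks and the last iterate is analyzed in a filtration that carries all earlier ones.

For discrete labels, the usual analysis breaks down. An operator-norm bound turns $m$ wrong labels into an $\ell_2$ error of order $\sqrt m$ in the marginals. Such an error can make order $\sqrt{nm}$ labels wrong in the next iterate.

We therefore fix the labels in advance and let errors change only their reveal times. This is related to the common-clock coupling of jump processes [19]. Time shifts cause a new difficulty, since one iterate may see randomness that lies in the future of the next. We remove it by using the freedom in the schedule.

### 2.3 Round Complexity

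**Definition 2.1.** A *round* is a batch of queries, all chosen before any of their answers is seen. As in the lower bound of [4], we count rounds and queries. Oracle answers and arithmetic are exact.

## 3 Main Results

### 3.1 AlgorithmThe algorithm is given the bounds $\rho$ and $b$ of Section 3.2. Set
$$L=\rho/b,\qquad \Lambda=C_0L\log N,$$
where $C_0$ is a large absolute constant and $N$ is the least integer with $N\ge\max(n,\Lambda^{28}/\varepsilon)$. The other parameters are
$$K=\lceil50\log_2N\rceil,\qquad \eta=\Lambda^{-1},\qquad \delta=7\eta,\qquad \lambda_*=\Lambda^{-15},\qquad \lambda_r=\tfrac12N^{-7/r}.$$
Let $r_*$ be the largest $r$ with $\lambda_r\le\lambda_*$, or $0$ if there is none.

The sampler works in phases. Within a phase, $\mu$ denotes the law of the remaining sites given all earlier pins, and $\pi_i=p_i(\varnothing)$.

**Clipped Marginals.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
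$$f_i(x)=\pi_i+\chi\big(\|p_i(x)-\pi_i\|/\delta\big)\,\big(p_i(x)-\pi_i\big).$$
This is a probability vector within $2\delta$ of $\pi_i$. A hit at site $i$ is *irregular* if $\|p_i(x(s-))-\pi_i\|>\delta$. At every other hit, $f_i=p_i$.

**Monotone Picard Iteration.** Each site draws a draft label and a threshold. The draft is revealed when the *frontier* $\ell$ of that label reaches the threshold. When a correction would move a frontier backward, we compensate by speeding up the whole site.

> **Algorithm 1: $\mathrm{Block}(B,\lambda)$**
>
> 1. For $i\in B$, draw independent uniform *seeds* $(Z_i,U_i)\in[q]\times[0,1]$. Set $f^{-1}_i(s)=\pi_i$ and $\theta^0_i(s)=q\lambda s$.
> 2. For $k=0,\dots,K$:
>    - Form the frontiers and the path
>    $$\ell^k_{ia}(s)=\int_0^sf^{k-1}_{ia}\,\mathrm d\theta_i^k,\qquad x^k(s)=\{(i,Z_i):U_i\le\ell^k_{iZ_i}(s)\}.$$
>    - Query the at most $n+1$ pinnings on this path in one round, and set $f^k(s)=f(x^k(s))$.
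>    - Set
>    $$D^k_{ia}(s)=\int_0^s(f^k_{ia}-f^{k-1}_{ia})\,\mathrm d\theta^k_i,\qquad R_i^k(s)=\max_{a,\ t\le s}|D^k_{ia}(t)|,\qquad \theta_i^{k+1}=\theta_i^k+R_i^k/b.$$
> 3. Return the path $x^K$.

**Site Selection.** Algorithm 1 simulates the label rule $f$. To obtain the rule $p$, we first remove the sites that could have irregular hits.

> **Algorithm 2: The sampler**
>
> Repeat the following phase $\lceil\Lambda^{27}\rceil$ times.
>
> 1. Query $\pi$. Put each remaining site in $B_0$ independently with probability $\Lambda^{-11}$. Set $B=B_0$.
> 2. For $r=1,\dots,r_*$:
>    - Run $N^{10}$ independent *pilots* $\mathrm{Block}(B,\lambda_r)$ in parallel.
>    - A pilot *flags* $i\in B$ if it has at most $r$ irregular hits, leaves $i$ unpinned, and ends with $\|p_i(x(1))-\pi_i\|>2\eta$.
>    - Remove all flagged sites from $B$ and discard the pilots.
> 3. Run $\mathrm{Block}(B,\lambda_*)$ with fresh seeds and keep its final pinning.
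>
> Finally, label any remaining sites arbitrarily.

### 3.2 Assumptions

**Assumption 3.1 (Spectral independence).** For every pinning $x$, the covariance $\Sigma(x)$ of the one-hot encoding under $\mu(\cdot\mid x)$ satisfies $\|\Sigma(x)\|_{\rm op}\le\rho$, where $\rho\ge1$.

**Assumption 3.2 (Marginals bounded below).** For every pinning $x$, unpinned site $i$ and label $a$, we have $p_{ia}(x)\ge b>0$.

The usual normalized form of spectral independence, $\Sigma(x)\preceq\rho\operatorname{diag}p(x)$, implies Assumption 3.1.

For an example, take any distribution with bounded covariance under all exponential tilts, and resample each coordinate uniformly with a small constant probability. Both assumptions hold, because pinning a noisy coordinate tilts the underlying distribution.

### 3.3 Theoretical Guarantees

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for every $\varepsilon\in(0,1)$, the output of Algorithm 2 is within total variation distance $\varepsilon$ of $\mu$. The algorithm uses*
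$$O\Big(\big(\tfrac{\rho}{b}\log\tfrac{n\rho}{b\varepsilon}\big)^{29}\Big)\ \text{rounds}\qquad\text{and}\qquad\big(\tfrac{n\rho}{b\varepsilon}\big)^{O(1)}\ \text{queries}.$$
*All implicit constants are absolute.*

When individual influences are small, selection is unnecessary and the number of queries is nearly linear.

**Corollary 3.4.** *Suppose also that, under every pinning, pinning one more site changes each marginal probability at every other site by at most $\Lambda^{-3}$. Then error $\varepsilon$ is achievable with $O(\Lambda^{17})$ rounds of at most $n+1$ queries each.*

### 3.4 Proof Sketch

Appendix B analyzes one block. By time $s$, iterate $k+1$ has seen everything that the earlier iterates have seen, so its additional pins are fresh randomness. A time shift of size $h$ causes an instantaneous error of order $\sqrt h$ per site. This error is nearly centered and decorrelates after time of order $h$. Its integral is therefore of order $h$, which gives contraction when the rate $\lambda$ is small. Clipping keeps the accumulated speed-ups bounded.

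Appendix C removes the clipping. A variance bound leaves about $n/\mathrm{polylog}(n)$ irregular hits, whereas we need none. We show that large changes in a marginal are explained by small sets of pins, and that a typical site has no such set inside $B_0$. Stage $r$ of the selection finds the sites explained by $r$ pins. Its rate $\lambda_r$ is low enough for the pilots to be informative, and high enough to display any given $r$ pins with inverse-polynomial probability.

## 4 Discussion and Conclusion

Under Assumptions 3.1 and 3.2, masking permits polylogarithmic-round sampling, as Gaussian noising does. The oracle for exponential tilts can be replaced by ordinary conditional marginals.

We have not optimized the exponents, and the algorithm is not intended for practical use. The proof needs Assumption 3.2 under all pinnings, because intermediate iterates can be atypical. It therefore does not cover hard constraints, or models with exponentially small worst-case marginals such as the Sherrington–Kirkpatrick measure without added noise. Approximate oracles are also outside its scope.

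## A Mathematical Background

### A.1 Notation

The norm $\|\cdot\|$ is Euclidean. The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$. We write $x+ja$ for $x$ with site $j$ pinned to $a$, and $Y_A$ for the pinning given by $Y$ on $A$.

We often use $q\le1/b\le L\le L\log N=\Lambda/C_0$. Both assumptions are preserved by pinning and by marginalization.

### A.2 Preliminaries

A *$u$-random subset* contains each element independently with probability $u$.

**Theorem A.1 (Park–Pham [20]).** *There is an absolute constant $C_1$ with the following property. Let $\mathcal F$ be an increasing family on at most $n$ elements, and suppose a $u$-random subset belongs to $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal C$ such that every member of $\mathcal F$ contains a member of $\mathcal C$, and*
$$\sum_{T\in\mathcal C}\Big(\frac{u}{C_1\log n}\Big)^{|T|}\le\frac12 .$$

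We also use the Csiszár sum identity [21]. For any finite-valued random sequences $X$ and $\beta$ of equal length,
$$\sum_kI(X_k;\beta_{>k}\mid X_{<k})=\sum_kI(\beta_k;X_{<k}\mid\beta_{>k}).\tag{A.1}$$

### A.3 Helper Lemmas

**Lemma A.2.** *Fix a pinning $x$, and let $Y\sim\mu(\cdot\mid x)$.*

1. *The matrix with columns $p(x+ja)-p(x)$, for $j$ unpinned and $a\in[q]$, has operator norm at most $L$.*
2. *If $V$ is a $u$-random subset of the unpinned sites other than $i$, with $u\le1/2$, then $\mathbb E\|p_i(x\cup Y_V)-p_i(x)\|^2\le2uqL^2$.*
3. *For every event $E$ of positive probability, in one-hot encoding,*
$$\|\mathbb E[Y\mid E]-p(x)\|\lesssim L\big(1+\log(1/\mu(E\mid x))\big).$$

*Proof.* (1) The column indexed by $(j,a)$ is $\Sigma(x)e_{ja}/p_{ja}(x)$.

(2) Reveal each eligible site at rate one until time $-\log(1-u)\le2u$. The marginal of site $i$ is a martingale. By (1), each of its $q$ coordinates has predictable quadratic variation of rate at most $L^2$.

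(3) For a unit vector $v$, consider the Doob martingale of $\langle v,Y\rangle$ as the sites are revealed one by one. Its increments are at most $L$. Its remaining variance from any stopping time is at most $\rho$. By Kolmogorov's inequality, it moves a further $2\sqrt\rho$ with conditional probability at most $1/4$.

Restart after each such move. Each move has size at most $2\sqrt\rho+L\le3L$, so
$$\mathbb P\big(|\langle v,Y-p(x)\rangle|>3Lk\big)\le4^{-k}.$$
Divide by $\mu(E\mid x)$, cap the bound at one, and integrate the tail. ∎

## B Details of the Picard Iteration

Throughout this section, $\lambda\le\lambda_*$.

### B.1 Auxiliary Processes

We always have $f_{ia}(x)\ge b$. For an unpinned site, $f_i$ is a convex combination of two vectors with this property. For a pinned site, $\|p_i-\pi_i\|\ge b>2\delta$, so $f_i=\pi_i$.

**Lemma B.1 (Independent pins).** *Obtain $x'$ from $x$ by independently pinning each unpinned site $j$ to $a$ with probability $w_{ja}$. Suppose $w_j:=\sum_aw_{ja}\le1/2$. Then*
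$$\|\mathbb Ef(x')-f(x)\|\le2\Lambda^4\|w\|,\qquad\mathbb E\|f(x')-\mathbb Ef(x')\|^2\le\Lambda^8\|w\|_1 .$$

*Proof.* We first show that, at any pinning $z$, the matrix with columns $f(z+ja)-f(z)$ has norm at most $\Lambda^4$. Put $\Delta_{i,ja}=p_i(z+ja)-p_i(z)$. Taylor's theorem gives
$$f_i(z+ja)-f_i(z)=J_i\Delta_{i,ja}+e_{i,ja},\qquad\|J_i\|_{\rm op}\lesssim1,\quad\|e_{i,ja}\|\lesssim\|\Delta_{i,ja}\|^2/\delta .$$
By Lemma A.2(1), the linear part has norm $O(L)$. The nonnegative matrix $(\|\Delta_{i,ja}\|^2)$ has row sums at most $qL^2$ and column sums at most $L^2$. The Schur test bounds the total norm by $O(L+\sqrt qL^2/\delta)\le\Lambda^4$.

Let $x_t$ be generated with the probabilities $tw$. Then
$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef(x_t)=\mathbb E\sum_{j\notin\operatorname{dom}x_t}\sum_a\frac{w_{ja}}{1-tw_j}\big(f(x_t+ja)-f(x_t)\big),$$
which proves the first bound. The second follows from the Efron–Stein inequality, comparing $x'$ with the pinning in which a given site is left unpinned. ∎

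**Lemma B.2 (Monotonicity).** *For $k\le K$, we have $q\lambda\le\dot\theta_i^k\le e^{1/2}q\lambda$. For $k<K$, the gap $h^k=\ell^{k+1}-\ell^k$ satisfies*
$$0\le h^k_{ia}(s)\le2R^k_i(s)/b.$$

*Proof.* Since $|f^k_{ia}-f^{k-1}_{ia}|\le4\delta$, we have $0\le\dot R_i^k\le4\delta\dot\theta_i^k$. Each iteration therefore multiplies the speed by a factor between $1$ and $1+4\delta/b$. For large $C_0$, $4\delta K/b\le1/2$.

For the second claim, write
$$h^k_{ia}(s)=D^k_{ia}(s)+\frac1b\int_0^sf^k_{ia}\,\mathrm dR^k_i,$$
and use $|D^k_{ia}|\le R^k_i$ and $b\le f^k_{ia}\le1$. ∎

In particular, all frontiers stay in $[0,1]$ and advance at speed at least $bq\lambda$. Let $\mathcal G^k_s$ be generated by the identities and seeds of the sites pinned in $x^k(s)$.

**Lemma B.3 (Fresh seeds).** *The iterates $x^0,\dots,x^k$ and the functions $\theta^{k+1},\ell^{k+1}$, restricted to $[0,s]$, are $\mathcal G_s^k$-measurable. Given $\mathcal G_s^k$, the seeds of the sites unpinned in $x^k(s)$ are independent. Each is uniform on its region $\{(a,u):u>\ell^k_{ia}(s)\}$, which has measure $q-\theta_i^k(s)\ge1$.*

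*Proof.* Fix the seeds. Change the seeds of the unpinned sites arbitrarily within the stated regions. We show by induction on $j\le k$ that iterate $j$ is unchanged on $[0,s]$.

The frontier $\ell^0$ is deterministic. Suppose that $\ell^j$ is unchanged on $[0,s]$. By Lemma B.2, it never exceeds $\ell^k(s)$ there, so it reaches no altered seed. Hence $x^j$, $\theta^{j+1}$ and $\ell^{j+1}$ are also unchanged on $[0,s]$.

This proves measurability. It also shows that the seed configurations compatible with the given pinned seeds form exactly the product of the stated regions. ∎

It follows that $(\mathcal G^k_s)_s$ is a filtration.

### B.2 Errors within a Block

**Lemma B.4 (Contraction).** *Let $e_k=\mathbb E\|R^k(1)\|^2$. For $k<K$,*
$$e_{k+1}\le\tfrac12\big(e_k+n4^{-K}\big).$$

*Proof.* Write $\mathcal G_s=\mathcal G^k_s$ and $h=h^k$.

*Decomposition by scale.* At time $s$, put site $i$ in class $c\in\{0,\dots,K-1\}$ if $\max_ah_{ia}(s)\in(2^{-c-1},2^{-c}]$. Put all other sites in class $K$. Let $h^{(c)}(s)$ be the restriction of $h(s)$ to class $c$. These objects are $\mathcal G_s$-measurable, and
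$$2^{-c}\|h^{(c)}(s)\|_1\le2q\big(\|h(s)\|^2+n4^{-K}\big).\tag{B.1}$$

Let $z_c(s)$ be the pinning that uses $\ell^{k+1}(s)$ on classes $c,\dots,K$ and $\ell^k(s)$ elsewhere. Thus $z_0=x^{k+1}$ and $z_{K+1}=x^k$. Define
$$\xi_{c,ia}(s)=\dot\theta_i^{k+1}(s)\big(f_{ia}(z_c(s))-f_{ia}(z_{c+1}(s))\big),$$
using left derivatives. Then $D^{k+1}(t)=\sum_c\int_0^t\xi_c(s)\,\mathrm ds$.

Condition on $\mathcal G_s$ and $z_{c+1}(s)$. By Lemma B.3, $z_c(s)$ arises from $z_{c+1}(s)$ by independent pins with probabilities at most $h^{(c)}_{ia}(s)$. At each site these sum to at most $q\lambda\le1/2$.

Write $\xi_c=m_c+\zeta_c$, where $m_c$ is the conditional mean. Lemma B.1 gives
$$\|m_c\|\le4q\lambda\Lambda^4\|h\|,\qquad\mathbb E[\zeta_c\mid\mathcal G_s]=0,\qquad\mathbb E[\|\zeta_c\|^2\mid\mathcal G_s]\le4q^2\lambda^2\Lambda^8\|h^{(c)}\|_1.\tag{B.2}$$

*Cancellation in time.* Put $g_c=2^{-c}/(bq\lambda)$. On classes $c,\dots,K$, the frontier $\ell^k$ passes $\ell^{k+1}(s)$ by time $s+g_c$. Hence $\zeta_c(s)$ is $\mathcal G_{s+g_c}$-measurable whenever $s+g_c\le1$.

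Cut $[0,1]$ into intervals of length $g_c$, the last possibly shorter. The integrals of $\zeta_c$ over the even intervals are martingale differences, and so are those over the odd intervals. Apply Doob's inequality to each sequence, coordinate by coordinate, and Cauchy–Schwarz within each interval. This gives
$$\sum_{i,a}\mathbb E\sup_t\Big|\int_0^t\zeta_{c,ia}\Big|^2\lesssim g_c\int_0^1\mathbb E\|\zeta_c\|^2\lesssim\frac{\lambda q^2\Lambda^8}{b}\Big(\int_0^1\mathbb E\|h\|^2+n4^{-K}\Big),$$
where the last step uses (B.1) and (B.2). By Cauchy–Schwarz, the same final bound holds with $m_c$ in place of $\zeta_c$.

*Summation.* Lemma B.2 gives $\|h(s)\|^2\le4qb^{-2}\|R^k(1)\|^2$. Summing over the $K+1$ classes,
$$e_{k+1}\lesssim K^2\lambda b^{-6}\Lambda^8\big(e_k+n4^{-K}\big)\lesssim\lambda\Lambda^{14}\big(e_k+n4^{-K}\big).$$
Since $\lambda\le\Lambda^{-15}$, the claim holds for large $C_0$. ∎

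**Proposition B.5.** *There is a schedule with rates in $[\lambda,2\lambda]$ on $B$ such that the path returned by $\mathrm{Block}(B,\lambda)$ is within total variation distance $N^{-20}$ of $\mathbb P^f$.*

*Proof.* By Lemma B.3, an unpinned site of $x^K$ is hit at rate
$$\frac{\dot\theta^K_i}{q-\theta_i^K}\in[\lambda,2\lambda],$$
and its label has law $f_i(x^{K-1}(s-))$.

The time and label of a hit determine its seed, given the earlier hits. Thus the rates and label laws are functions of the past of $x^K$, and the rates define a schedule.

Couple $x^K$ with $\mathbb P^f$ for this schedule. The paths agree unless a hit occurs while $x^{K-1}(s-)\ne x^K(s-)$. The probability of such a hit is at most
$$2\lambda n\int_0^1\mathbb E\|h^{K-1}(s)\|_1\,\mathrm ds\le N^2\sqrt{e_{K-1}}.$$
Since $e_0\le n$, Lemma B.4 gives $e_{K-1}\le4n2^{-K}\le N^{-48}$. ∎

## C Details of Site Selection

### C.1 Marginals on a Sparse Random Set

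For $i\notin A$, define
$$\Phi_i(A)=\mathbb E_{Y\sim\mu}\big(\|p_i(Y_A)-\pi_i\|-\eta\big)_+ .$$
Call $A$ *unstable for $i$* if $\Phi_i(A)>N^{-20}$. By conditional Jensen, the unstable sets form an increasing family.

**Lemma C.1.** *A $\Lambda^{-9}$-random subset of the sites other than $i$ is unstable for $i$ with probability at most $1/2$.*

The proof hides a planted set among decoys, as in [22]. The planted labels may depend on the entire set. We handle this dependence with (A.1), as in the converse theorem of [23].

*Proof.* Put $\kappa=\Lambda^{-6}$, $\alpha=\Lambda^{-3}$ and $Q=\log(2N^{20})$. If $A$ is unstable, let
$$E_A=\{\|p_i(Y_A)-\pi_i\|>\eta\}.$$
Otherwise let $E_A$ be the whole space. In both cases $\mu(E_A)\ge e^{-Q}$.

Give each site other than $i$ an independent exponential arrival time of rate one. Let $W$ consist of the sites that arrive by time $t_0=-\log(1-\kappa)$. Let $A$ be an $\alpha$-random subset of $W$, so that $A$ is $\Lambda^{-9}$-random.

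In the *planted* experiment, draw $X\sim\mu(\cdot\mid E_A)$. In the *null* experiment, draw $X\sim\mu$. In both, we observe the ordered list $W$ and the labels $X_W$. Let $\mathsf D$ be the KL divergence of the planted observation from the null observation.

*Step 1: instability is detectable.* Given $A$ and $X_A$, the remaining planted labels have law $\mu(\cdot\mid X_A)$. Moreover, $W\setminus A$ is a $u$-random subset of the remaining sites other than $i$, for some $u\le\kappa$.

By Lemma A.2(2) and Chebyshev's inequality, $\|p_i(X_W)-p_i(X_A)\|\le\eta/2$ in the planted experiment, except with probability $O(\kappa qL^2/\eta^2)=O(1/\Lambda)$. In the null experiment, $\|p_i(X_W)-\pi_i\|\le\eta/2$ with the same exception. Pinsker's inequality gives
$$\mathbb P(A\text{ is unstable})\le\sqrt{\mathsf D/2}+O(1/\Lambda).\tag{C.1}$$

*Step 2: decomposition of $\mathsf D$.* Work in the planted experiment, conditionally on the ordered list $W$. Let $X_k$ be the label of its $k$-th site, and let $\beta_k$ indicate whether that site belongs to $A$. The $\beta_k$ are independent Bernoulli$(\alpha)$ variables. Define
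$$\mu_k=\mu(X_k\in\cdot\mid X_{<k}),\qquad\nu_k=\mu(X_k\in\cdot\mid X_{<k},E_A),\qquad d_k=\|\nu_k-\mu_k\|,$$
$$\mathcal H_k=\sigma(W,X_{<k},\beta_{>k}),\qquad u_k=\mathbb E[\beta_k\mid\mathcal H_k],\qquad\bar\nu_k=\mathbb E[\nu_k\mid\mathcal H_k].$$
The chain rule and (A.1) give
$$\begin{aligned}\mathsf D&=\mathbb E\sum_k\big[\mathrm{KL}(\bar\nu_k\|\mu_k)-I(X_k;\beta_{>k}\mid X_{<k})\big]\\&=\mathbb E\sum_k\big[\mathrm{KL}(\bar\nu_k\|\mu_k)-\mathrm{kl}(u_k\|\alpha)\big].\end{aligned}\tag{C.2}$$
Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(u\|\alpha)\ge u\log(u/\alpha)-u$.

Suppose first that $u_k\ge e\alpha/b$. Then $\mathrm{kl}(u_k\|\alpha)\ge u_k\log(1/b)$. Convexity and the bound $\mathrm{KL}(\nu_k\|\mu_k)\le\min\{\log(1/b),d_k^2/b\}$ give
$$\mathrm{KL}(\bar\nu_k\|\mu_k)\le u_k\log(1/b)+b^{-1}\mathbb E[(1-\beta_k)d_k^2\mid\mathcal H_k].$$
The first term is absorbed by the negative term in (C.2).

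If instead $u_k<e\alpha/b$, Cauchy–Schwarz gives
$$\mathrm{KL}(\bar\nu_k\|\mu_k)\le\frac{\|\bar\nu_k-\mu_k\|^2}b\le\frac2b\Big(u_k\mathbb E[d_k^2\mid\mathcal H_k]+\mathbb E[(1-\beta_k)d_k^2\mid\mathcal H_k]\Big).$$
By Pinsker's inequality and the chain rule, $\mathbb E\sum_kd_k^2\le2Q$. Therefore
$$\mathsf D\lesssim\frac{\alpha Q}{b^2}+\frac1b\,\mathbb E\sum_k(1-\beta_k)d_k^2.\tag{C.3}$$

*Step 3: the decoys carry little bias.* Now condition on $A$ and the arrival times of its sites. The other arrival times are independent of one another and of $X$. Their hazard rates on $[0,t_0]$ are at most one.

Let $x(s)$ be the restriction of $X$ to the sites that have arrived by time $s$. By Lemma A.2(3),
$$\mathbb E\sum_k(1-\beta_k)d_k^2\lesssim L^2\int_0^{t_0}\mathbb E\Big(1+\log\frac1{\mu(E_A\mid x(s))}\Big)^2\mathrm ds.$$
By Bayes' rule, the planted probability that $\mu(E_A\mid x(s))\le u$ is at most $ue^Q$. The right side is thus $O(\kappa L^2Q^2)$.

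Substituting into (C.3) gives $\mathsf D\lesssim\alpha\Lambda^2+\kappa\Lambda^3\lesssim1/\Lambda$. The lemma follows from (C.1). ∎

We next construct a decision tree $\mathcal T_i$ for each site $i$. These trees are used only in the analysis.

A node is a pair $(S,y)$, where $S\subseteq B_0\setminus\{i\}$ is the set of inspected sites and $y$ pins a subset of $S$. A pinning *matches* the node if it leaves $i$ unpinned and its restriction to $S$ is exactly $y$.

**Lemma C.2 (Decision trees).** *There are trees $\mathcal T_i$, each depending only on $B_0\setminus\{i\}$, with the following properties.*

1. *Every pinning that leaves $i$ unpinned matches a leaf.*
2. *At each leaf $(S,y)$, with $A=B_0\setminus(S\cup\{i\})$,*
$$\mathbb E_{Y\sim\mu(\cdot\mid y)}\big(\|p_i(y\cup Y_A)-p_i(y)\|-\eta\big)_+\le N^{-20}.$$
3. *Each tree is trivial, meaning that its root is a leaf, with probability at least $1/2$.*
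4. *With probability at least $1-2N^{-2}$, every tree has at most $N^3$ leaves and every leaf has $|S|\le3\log_2N$.*

*Proof.* For each possible node $(S,y)$, apply Lemma C.1 and Theorem A.1 to the marginal of $\mu(\cdot\mid y)$ outside $S$. This gives a family $\mathcal C_{S,y}$, chosen independently of $B_0$, such that every unstable set contains one of its members and
$$\sum_{T\in\mathcal C_{S,y}}\Lambda^{-10|T|}\le1/2.$$

Start at $(\varnothing,\varnothing)$. If $B_0\setminus(S\cup\{i\})$ contains no member of $\mathcal C_{S,y}$, make the node a leaf. Otherwise choose the first such member $T$ in a fixed order. Branch on the $(q+1)^{|T|}$ ways to label its sites or leave them unpinned. Properties 1–3 follow.

The sets chosen along a branch are disjoint. A specified branch with inspected set $S$ therefore occurs with probability at most $\Lambda^{-11|S|}$. Since $2(q+1)\Lambda^{-11}\le\Lambda^{-10}$, summing by depth gives
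$$\mathbb E\sum_{(S,y)\in\mathcal T_i}2^{|S|}\le\sum_{k\ge0}2^{-k}=2.$$
Markov's inequality and a union bound over $i$ prove property 4. ∎

### C.2 Pilot Runs

Fix a set $B_0$ for which property 4 holds. Call a leaf $(S,y)$ of $\mathcal T_i$ *far* if $\|p_i(y)-\pi_i\|>4\eta$.

Call $B\subseteq B_0$ *$r$-clean* if, for each $i\in B$, every far leaf of $\mathcal T_i$ with $\operatorname{dom}y\subseteq B$ has $|\operatorname{dom}y|\ge r$. The set $B_0$ is $1$-clean.

Call a path on $B$ *calm* if $\|p_i(x(s))-\pi_i\|\le6\eta$ for all times $s$ and all sites $i\in B$ unpinned at time $s$. A calm path has no irregular hits.

**Lemma C.3.** *Consider $\mathbb P^p$ on $B\subseteq B_0$, with rates at most $2\lambda$.*

1. *Fix a leaf $(S,y)$ of $\mathcal T_i$. Condition on $Y$ agreeing with $y$ and on the clocks of $S\cup\{i\}$. Except with probability $N^{-19}$, every $x(s)$ that matches the leaf satisfies $\|p_i(x(s))-p_i(y)\|\le2\eta$.*
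2. *If $B$ is $r$-clean and $(2\lambda)^r\le N^{-7}$, the path is calm except with probability $2N^{-3}$.*

*Proof.* (1) Stop at the first hit in $(S\setminus\operatorname{dom}y)\cup\{i\}$, without revealing its label. No later pinning matches the leaf.

Until then, the only new labels revealed lie in $A=B_0\setminus(S\cup\{i\})$. Thus $p_i(y\cup x(s))$ is a martingale closed by $p_i(y\cup Y_A)$. Apply Doob's inequality to the convex function in Lemma C.2(2). The exceptional probability is at most $N^{-20}/\eta\le N^{-19}$.

(2) A path that is not calm either matches a far leaf or violates the conclusion of (1). Matching a given far leaf requires rings at $r$ or more specified sites, which has probability at most $(2\lambda)^r$. There are at most $N^4$ leaves in total. ∎

**Lemma C.4 (Selection).** *Except with probability $N^{-2}$, Step 2 of Algorithm 2 returns an $(r_*+1)$-clean set and removes no site whose tree is trivial.*

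*Proof.* For $r\le r_*$, the definition of $\lambda_r$ gives
$$r\le\log N,\qquad(b/4)^r\ge1/N,\qquad(2\lambda_r)^r=N^{-7}.$$
Suppose that $B$ is $r$-clean at the start of stage $r$. Use the schedule of Proposition B.5 with $\lambda=\lambda_r$.

The laws $\mathbb P^f$ and $\mathbb P^p$ have the same hit rates. Their likelihood ratio is therefore the product of the label ratios at irregular hits. On paths with at most $r$ such hits,
$$1/N\le b^r\le\frac{\mathrm d\mathbb P^f}{\mathrm d\mathbb P^p}\le b^{-r}\le N.\tag{C.4}$$

*Sites with trivial trees are kept.* By Lemma C.3(1), such a site is flagged with probability at most $N^{-19}$ under $\mathbb P^p$. By (C.4) and Proposition B.5, a pilot flags it with probability at most $2N^{-18}$.

*Far leaves with $r$ pins are found.* Suppose that $i\in B$ has a far leaf $(S,y)$ with $T=\operatorname{dom}y\subseteq B$ and $|T|=r$. Under $\mathbb P^p$, let $E$ be the event that:

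- $Y_T=y$;
- each site of $T$ has a ring with mark at most $1/2$;
- no site of $(S\setminus T)\cup\{i\}$ has a ring.

All rates are at least $\lambda$, so $E$ forces $x(1)$ to match the leaf. Also,
$$\mathbb P^p(E)\ge b^r(\lambda/2)^re^{-2\lambda(|S|+1)}\ge N^{-8}/2.$$
Condition on $E$ and on the clocks of $S\cup\{i\}$. By Lemma C.3(1), $\|p_i(x(1))-\pi_i\|>2\eta$ except with probability $N^{-19}$. It remains to control the irregular hits outside $T$.

Let $x'(s)$ be $x(s)$ with the pins on $T$ deleted. Consider the schedule that always treats the labels on $T$ as $y$ and reveals only sites outside $S\cup\{i\}$. With $Y\sim\mu$, Lemma C.3(2) applies to this schedule. Conditioning on $Y_T=y$, an event of probability at least $1/N$, gives the law of $x'$. Hence $x'$ is calm except with probability $2N^{-2}$.

Lemma A.2(1) gives $\|p(x(s))-p(x'(s))\|\le rL$. As long as $x'$ is calm, at most $(rL/\eta)^2\le\Lambda^4$ unpinned sites $j\in B$ can therefore satisfy $\|p_j(x(s))-\pi_j\|>7\eta$. The expected number of irregular hits outside $T$ during this time is at most $2\lambda\Lambda^4\le1/8$.

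Thus $i$ is flagged with probability at least $N^{-8}/4$ under $\mathbb P^p$. By (C.4) and Proposition B.5, each pilot flags it with probability at least $N^{-9}/5$. All $N^{10}$ pilots miss it with probability at most $e^{-N/5}$.

If all such sites are flagged, the remaining set is $(r+1)$-clean. A union bound over sites, pilots and stages completes the proof. ∎

### C.3 Overall Error Bound

*Proof of Theorem 3.3.* By Lemmas C.2 and C.4, the selection in a phase succeeds except with probability $3N^{-2}$.

On success, $B$ is $(r_*+1)$-clean. Since $\lambda_*<\lambda_{r_*+1}$, we have $(2\lambda_*)^{r_*+1}\le N^{-7}$. The laws $\mathbb P^f$ and $\mathbb P^p$ agree on calm paths. By Lemma C.3(2) and Proposition B.5, Step 3 is within total variation distance $3N^{-3}$ of $\mathbb P^p$.

Define an ideal algorithm by replacing Step 3 in every phase with $\mathbb P^p$ for the same schedule. At the end, it labels the remaining sites from their true conditional law. Its output has law exactly $\mu$, because each set $B$ is chosen using only earlier pins and independent pilots.

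In an ideal phase, a remaining site $i$ belongs to $B_0$ and has a trivial tree with probability at least $\Lambda^{-11}/2$. Unless selection fails, it then belongs to $B$ and is hit with probability at least $\lambda_*/2$. It is therefore pinned with probability at least
$$\Lambda^{-26}/4-3N^{-2}\ge\Lambda^{-26}/8.$$
After $\lceil\Lambda^{27}\rceil$ phases, some site remains with probability at most $ne^{-\Lambda/8}\le1/N$.

Coupling the two algorithms phase by phase bounds the total variation error by
$$O(\Lambda^{27}N^{-2})+1/N\le\varepsilon.$$

A phase takes at most $1+(r_*+1)(K+1)\le\Lambda^2$ rounds, each with at most $N^{10}(n+1)$ queries. Finally, $N=\mathrm{poly}(n,L,1/\varepsilon)$ and $\Lambda=O(L\log(nL/\varepsilon))$. ∎

*Proof of Corollary 3.4.* In each phase, skip the selection and run $\mathrm{Block}(B,\lambda_*)$ with $B$ equal to all remaining sites.

Under $\mathbb P^p$, stop $p_{ia}(x(s))$ when $i$ is hit, without revealing its label. This martingale has jumps at most $\Lambda^{-3}$ and predictable quadratic variation at most $2\lambda_*L^2$. By Freedman's inequality, it moves by $\delta/\sqrt q\ge\Lambda^{-3/2}$ with probability at most $N^{-5}$.

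Thus an irregular hit occurs with probability at most $N^{-3}$. Each phase pins a given site with probability at least $\lambda_*/2$, so $\lceil\Lambda^{16}\rceil$ phases suffice. The coupling above gives error at most $\varepsilon$, with $K+2\le\Lambda$ rounds per phase. ∎
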